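# When Passing the Test Is Enough: Verification and Bias Bounds using Multi-Environment Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence constraints between observations from the same environment can reveal hidden confounding. We ask what follows when they hold, exactly or approximately. Under independent causal mechanisms and positivity, we show that faithfulness can be replaced by completeness of the outcome mechanism and a condition on the observed treatments alone: the correlations between two treatments must depend on the value of a third. A single constraint then excludes confounders with an arbitrary state space. It involves three observations per environment for a continuous treatment, and five for a finite one. For finite treatments, quantitative versions of the assumptions give a bound on the bias that is linear in the violation. For binary treatments, this yields uniformly valid confidence intervals whose length, in the absence of confounding, has the optimal order.

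## 1 Introduction

Observational data often come from many environments, such as hospitals or schools. If causal mechanisms vary independently between environments, the absence of hidden confounding implies that one patient's outcome is independent of another patient's treatment, given the first patient's treatment. Karlsson et al. [2023] used such constraints to falsify parts of the back-door, front-door and instrumental variable criteria.

An analyst whose data pass the test wants to know whether the estimate can now be trusted. The existing nonparametric answer rests on faithfulness, which assumes that the dependence created by a varying confounder distribution never cancels the dependence created by a varying treatment policy. These can cancel in standard models. Faithfulness also says nothing about near-cancellation, so it does not turn a small test statistic into a small bias.

Our contribution is to show that cancellation has an observable consequence for the treatments. For a binary treatment and three observations from one environment, let

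$$\kappa=\operatorname{Corr}(X_2,X_3\mid X_1=1)-\operatorname{Corr}(X_2,X_3\mid X_1=0).$$

Under the assumptions below, confounding cannot be hidden when $\kappa\neq0$, and

$$|\text{bias}|\;\lesssim\;\frac{\text{violation of the independence constraints}}{|\kappa|}.$$

With $K$ environments and no confounding, the effect can therefore be certified to within order $1/(|\kappa|\sqrt K)$. Neither order can be improved. For general treatments, canonical correlations take the place of the correlation.

## 2 Related Works

The constraints we use are those of Guo et al. [2022]. Karlsson and Krijthe [2023] and Karlsson et al. [2023] showed that the two-observation version detects hidden confounding under faithfulness, and the former also exhibit a failure of faithfulness. Karlsson and Krijthe [2025] test the independence of estimated mechanisms and analyse the effect of confounding in a linear Gaussian model. Other detection methods are given by Mameche et al. [2024] and Nanavati et al. [2026], while Schur et al. [2026] identify a causal parameter under different restrictions on the changes. To our knowledge, no earlier result bounds the bias from above by the violation of these constraints.

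Faithfulness is known to be too weak for uniformly valid inference [Robins et al., 2003]; see also Fawkes et al. [2025] on the hardness of validating observational studies. Strong faithfulness [Zhang and Spirtes, 2003] assumes that weak dependence implies weak causal influence. We derive an implication of this kind. Our observable condition plays the role of non-Gaussianity in Shimizu et al. [2006].

Priors whose mechanisms are independent in both directions are the strong hyper Markov laws [Dawid and Lauritzen, 1993, Byrne and Dawid, 2014]. Geiger and Heckerman [1997] describe those with a density for $2\times2$ tables. That theory concerns exact independence of entire mechanisms. We use only three or five observations, allow approximate independence, and leave the confounder's state space arbitrary.

We borrow completeness and bridge functions from proximal inference [Miao et al., 2018]. Distinct eigenvalues are used for identification by Hu and Schennach [2008]. Our resampled treatment and identity (5) below are familiar from the analysis of the Gibbs sampler [Liu et al., 1994].

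## 3 Problem setting

We consider a treatment $X$, an outcome $Y$ and an unobserved variable $U$, with standard Borel state spaces $\mathcal X,\mathcal Y,\mathcal U$. The outcome may be a vector that includes auxiliary measurements. An observed covariate is added in Section 4.1.

**Definition 1** (Hierarchical model). *An environment is a random draw of $\Theta=(\Theta_U,\Theta_X,\Theta_Y)$. Its three components determine, respectively and in a jointly measurable way, a distribution $\pi(du)$, a density $a(x\mid u)$ with respect to a fixed $\sigma$-finite measure $\mu$, and a kernel $b(dy\mid x,u)$. Given $\Theta$, the observations $(U_i,X_i,Y_i)$ are i.i.d. with law*
$$\pi(du)\,a(x\mid u)\,\mu(dx)\,b(dy\mid x,u).$$

Subscripts on these variables refer to observations from the same environment. Probabilities average over $\Theta$ unless we condition on it. For a string $x\in\mathcal X^s$, we write $f(x)$ for the density of $X_{1:s}$. Concatenation is written $xz$, and $f(z\mid x)=f(xz)/f(x)$.

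We call the treatment *unconfounded* if $X\perp\!\!\!\perp U$ and $X\perp\!\!\!\perp U\mid\Theta$. Under the assumptions below, $P(Y\mid X)$ then equals $P(Y\mid\mathrm{do}(X))$, both after pooling and in almost every environment.

### 3.1 Assumptions for multi-environment data

**Assumption 1** (Independent Causal Mechanisms). *$\Theta_U,\Theta_X,\Theta_Y$ are mutually independent.*

**Assumption 2** (Positivity). *We always have $a(x\mid u)>0$.*

For strings of length $s$, define the averaged mechanisms

$$A(x\mid u)=\mathbb E\prod_{i=1}^s a(x_i\mid u_i),\qquad B(\cdot\mid x,u)=\mathbb E\bigotimes_{i=1}^s b(\cdot\mid x_i,u_i).$$

The next assumption says that $U$ is visible in the outcome.

**Assumption 3** (Completeness of order $s$). *For almost every $x\in\mathcal X^s$, the only finite signed measure $\rho$ on $\mathcal U^s$ with $\int B(\cdot\mid x,u)\,\rho(du)=0$ is $\rho=0$.*

Unlike faithfulness, this concerns a single mechanism, and it does not restrict $\Theta_U$ or $\Theta_X$. It holds for every $s$ in the following cases.

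* **Additive noise.** Let $Y=g(X,U)+\text{noise}$ in $\mathbb R^k$, with $g$ fixed and injective in $u$. The noise law may depend on $X$ and $\Theta_Y$, provided it has an exponential moment for each $x$ after pooling. The joint characteristic function of the noise is then analytic, hence nonzero on a dense set, so we can deconvolve.
* **Binary $U$ and $Y$.** For each $x$, let $b(1\mid x,1)-b(1\mid x,0)$ have the same nonzero sign in all environments. Then $\mathbb E[\prod_{i\in S}Y_i\mid x,u]$ is multilinear in $(u_i)_{i\in S}$ with nonzero leading coefficient. These functions span all functions of $u$.
* **Reverse causation.** Here $Y=U$.

Neither Assumption 2 nor Assumption 3 can be omitted. Without positivity, take $X=Y=U$. Without completeness, take $U$ uniform on $\{0,1\}$, $a(1\mid u)=\Theta_X(1+u)/2$ with $\Theta_X\in(0,1)$, and $Y=XU$. Both models are confounded. In both, the law of $Y$ given $X$ is the same in all environments, so every constraint below holds.

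## 4 Verifying causal identification strategies with multi-environment data

If the edge $U\to X$ is absent, Assumption 1 gives, for all $s<N$,

$$I(s,N):\qquad Y_{1:s}\perp\!\!\!\perp X_{s+1:N}\mid X_{1:s}.$$

Karlsson et al. [2023] use $I(1,2)$. Our tool for obtaining a converse is the following.

**Definition 2** (Twin spectrum). *For $x\in\mathcal X^s$, let*
$$(T_x\varphi)(z)=\mathbb E[\varphi(X_{s+2})\mid X_{1:s}=x,\ X_{s+1}=z]$$
*act on the mean-zero functions in $L^2(f(\cdot\mid x)\mu)$. The twin spectrum at $x$ is the set of eigenvalues of $T_x$. Strings $x,x'$ of equal length are separated if $T_x$ and $T_{x'}$ are compact and share no eigenvalue, zero included.*

The operator $T_x$ is a self-adjoint, positive semidefinite contraction. Its eigenvalues are the canonical correlations between two further treatments given $X_{1:s}=x$, so they are observable.

For finite $\mathcal X$ we measure separation by a *gap* $\gamma$. If $X$ is binary, we set

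$$\gamma=|\kappa|,\qquad \kappa=f(1\mid11)-2f(1\mid10)+f(1\mid00).$$

This is the $\kappa$ of the introduction. If $|\mathcal X|\ge3$, we let $\gamma$ be the smallest distance between the twin spectra of two strings that have the same length, one or two, and are not rearrangements of each other.

### 4.1 Verifying the back-door criterion

We start with an empty adjustment set. The first theorem is for continuous treatments and the second for finite ones.

**Theorem 1.** *Consider Assumptions 1, 2 and 3 of order two. Suppose that $\mu\otimes\mu$-almost all pairs of treatment values are separated. If*
$$(Y_1,Y_2)\perp\!\!\!\perp X_3\mid X_1,X_2,$$
*then the treatment is unconfounded.*

**Theorem 2.** *Consider Assumptions 1, 2 and 3 of order three. Suppose that $\mathcal X$ is finite and $\gamma>0$. If*
$$(Y_1,Y_2,Y_3)\perp\!\!\!\perp(X_4,X_5)\mid X_1,X_2,X_3,$$
*then the treatment is unconfounded.*

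The proofs are in the Appendix.

**Why does the twin spectrum matter?** Imagine treating every patient a second time, under an independently drawn policy. If the test is passed, the dependence between the two treatment sequences intertwines their twin operators. It must therefore vanish wherever the spectra are disjoint. The only dependence left is that one sequence copies the other, and positivity rules this out.

Some condition on the treatments is needed, as an example like that of Karlsson and Krijthe [2023] shows. Let $U=\Theta_U+\epsilon_U$, $X=\Theta_X+U+\epsilon_X$ and $Y=U$, with all four inputs independent standard normal. The law of $X$ depends on $\Theta_U+\Theta_X$, and the law of $Y$ given $X$ on $\Theta_U-\Theta_X$. These are independent, so every $I(s,N)$ holds. Here the twin spectrum is the same at all treatment values. The next result gives broad cases where this cannot happen.

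**Proposition 1.** *(i) Suppose that in each environment $X$ is Gaussian with a fixed variance, and that its mean is a bounded random variable with infinite support. Then almost all pairs of treatment values are separated. (ii) If $\mathcal X$ is finite, then $\gamma>0$ for Lebesgue-almost every exchangeable law of $X_{1:4}$.*

For a binary treatment, further observations can compensate for $\kappa=0$, with exactly one family of exceptions.

**Proposition 2.** *Consider Assumptions 1 and 2, with $X$ binary and $p=P(X=1\mid\Theta)$ nonconstant. If $p$ is not Beta distributed, let $d\ge3$ be the first order at which its moments differ from those of the Beta law with the same mean and variance. Then $I(d,d+2)$ and completeness of order $d$ imply that the treatment is unconfounded. Conversely, every Beta law arises as the law of $p$ in a confounded model that satisfies Assumptions 1–3 of all orders and every $I(s,N)$.*

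We now add a discrete covariate $Z$. We let $\Theta_U$ determine the joint law of $(Z,U)$, and let $a$ and $b$ depend on $Z$.

**Corollary 1.** *Suppose that, for every $z$, the hypotheses of Theorem 1 or 2 hold given $Z_1=\dots=Z_N=z$, with $N=3$ or $N=5$ respectively. Then $X\perp\!\!\!\perp U\mid Z,\Theta$, so back-door adjustment for $Z$ is valid in almost every environment.*

*Proof.* The conditioning reweights the law of $\Theta_U$ by $P(Z=z\mid\Theta_U)^N$ and replaces $\pi$ by the law of $U$ given $Z=z$. The mechanisms remain independent, so the theorem applies. The weight is positive in every environment where $z$ can occur. □

### 4.2 Verifying the front-door and instrumental variable conditions

The same argument covers the no-confounding parts of the other two strategies. Here each of $U,X,Z,Y$ has its own mechanism. The four mechanisms are mutually independent, and those of $X$ and $Z$ are positive.

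**Corollary 2.** *(i) Let the causal order be $(U,X,Z,Y)$, with $X$ discrete. If the hypotheses of Corollary 1 hold with treatment $Z$ and covariate $X$, then $Z\perp\!\!\!\perp U\mid X,\Theta$. (ii) Let the causal order be $(U,Z,X,Y)$. If the hypotheses of Theorem 1 or 2 hold with treatment $Z$ and outcome $(X,Y)$, then $Z\perp\!\!\!\perp U\mid\Theta$.*

*Proof.* In (i), merge the mechanisms of $U$ and $X$. In (ii), merge those of $X$ and $Y$. Assumption 1 is preserved in both cases. □

The exclusion restrictions, which forbid $X\to Y$ in (i) and $Z\to Y$ in (ii), must still be assumed. This agrees with the impossibility results of Karlsson et al. [2023].

### 4.3 Bounding the bias

A finite sample can only show that a constraint holds approximately. We return to Definition 1 with $\mathcal X$ finite, and measure the violation by how much outcomes help to predict other patients' treatments:

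$$\delta=\max_{s\le3,\ z\in\mathcal X^2}\big\|P(X_{s+1:s+2}=z\mid X_{1:s},Y_{1:s})-f(z\mid X_{1:s})\big\|_{L^2}.$$

We need quantitative forms of positivity and completeness.

**Assumption 4** (Overlap & Bridge Functions). *There are $\eta>0$ and $M\ge1$ such that (i) $a(x\mid u)\ge\eta$, and (ii) for every $s\le3$ and $x'\in\mathcal X^s$, some function $h=h(X_{1:s},Y_{1:s})$ satisfies*
$$\mathbb E[h\mid X_{1:s},U_{1:s}]=A(x'\mid U_{1:s})-f(x'),\qquad \|h\|_{L^2}\le M\,\|A(x'\mid U_{1:s})-f(x')\|_{L^2}.$$

Suppose $\mathcal U$ is finite and completeness holds up to order three. Then (ii) holds with $1/M$ equal to the smallest nonzero singular value of these conditional expectation operators. It holds with $M=1$ if $U$ is a function of $(X,Y)$, or if the edge $U\to X$ is absent.

**Theorem 3.** *Consider Assumptions 1 and 4, with $\mathcal X$ finite and $\gamma>0$. There is a constant $C$, depending only on $\eta$, such that for every $x\in\mathcal X$ and measurable $g:\mathcal Y\to[0,1]$,*

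$$\big|\mathbb E[g(Y)\mid X=x]-\mathbb E[g(Y)\mid\mathrm{do}(x)]\big|\le \frac{CM\delta}{\gamma},\tag{1}$$

$$\mathbb E\Big[\big(\mathbb E[g(Y)\mid X=x,\Theta]-\mathbb E[g(Y)\mid\mathrm{do}(x),\Theta]\big)^2\Big]\le \frac{CM\delta}{\gamma}.\tag{2}$$

The confounder's state space enters only through $M$. Appendix B.7 shows that the order $\delta/\gamma$ is sharp in both bounds.

Now let $X$ be binary and $\mathcal Y\subset[0,1]$ finite. We observe five patients from each of $K$ independent environments. The target is $\tau=\mathbb E[Y\mid\mathrm{do}(1)]-\mathbb E[Y\mid\mathrm{do}(0)]$. Let $\mathcal M(\eta,M)$ be the class of all models, confounded or not, that satisfy Assumptions 1 and 4.

**Theorem 4.** *(i) For every $\alpha\in(0,1)$ there is an interval, depending on the data, $\eta$ and $M$, with the following property. Under every model in $\mathcal M(\eta,M)$, with probability at least $1-\alpha$, it contains $\tau$ and has length at most*
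$$C'M\,\frac{\delta+K^{-1/2}}{|\kappa|},$$
*where $C'$ depends only on $\eta$, $\alpha$ and $|\mathcal Y|$.*

*(ii) Let $\mathcal Y=\{0,1\}$. There are absolute constants $\eta,c,\kappa_*>0$ such that the following holds for all $K$ and all $\kappa_0\in(0,\kappa_*]$. Some model in $\mathcal M(\eta,1)$ has no confounder and has $\kappa=\kappa_0$. Under this model, every interval with coverage at least $0.9$ over $\mathcal M(\eta,1)$ has length at least*
$$c\min\{1,\ 1/(\kappa_0\sqrt K)\}$$
*with probability at least $1/2$.*

## 5 Discussion

We have shown when passing a multi-environment test establishes that there is no confounding, and how much bias can remain when it is nearly passed. The cancellations that faithfulness excludes by assumption can be excluded by examining the treatments. When there is no confounding, the resulting interval shrinks at the parametric rate for every fixed $M$ and $\kappa\neq0$.

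Untestable assumptions remain. The mechanisms must be independent, and the confounder must be visible in the outcome. For a finite outcome, completeness forces $|\mathcal U|\le|\mathcal Y|$, which is a reason to record auxiliary outcomes. The constants $\eta$ and $M$ must be supplied by the analyst. We have not optimized $C$, so Theorem 4 settles the rate but does not yet give a practical procedure.

Two observations per environment are insufficient in Theorem 2 (see Appendix B.7), and we do not know whether three or four suffice. Bias bounds for continuous treatments, and adjustment for continuous covariates, are also left open.

## A Construction of the confidence interval

The five observations from one environment take $L=(2|\mathcal Y|)^5$ possible values. Their law $P$ determines $\kappa(P)$, $\delta(P)$ and the difference in means $\tau_{\rm obs}(P)=\mathbb E[Y\mid X=1]-\mathbb E[Y\mid X=0]$. The interval of Theorem 4 is obtained as follows.

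1. Compute the empirical law $\hat P$ over the $K$ environments, and set $r=\sqrt{L/(\alpha K)}$.
2. Collect all exchangeable laws $P'$ that give probability at least $\eta^5$ to each treatment string and satisfy $\|\sqrt{P'}-\sqrt{\hat P}\|_2\le r$.
3. For each, form the interval $\tau_{\rm obs}(P')\pm2CM\delta(P')/|\kappa(P')|$, taken to be the real line if $\kappa(P')=0$.
4. Report the convex hull of their union, intersected with $[-1,1]$.

## B Proofs

### B.1 A resampled treatment

Let $a'$ be an independent copy of the random mechanism $a$. For each $i$, draw $X_i'$ from $a'(\cdot\mid U_i)$ with fresh randomness. Given $(\pi,a,a')$, the pairs $(X_i,X_i')$ are i.i.d. with density

$$Q(x,x')=\int a(x\mid u)\,a'(x'\mid u)\,\pi(du).$$

By Assumption 1, $Q$ has the same law as its transpose. For strings $x,x'$ of lengths $n,t$, let $q(x;x')$ be the density of $(X_{1:n},X'_{1:t})$. Then $q(x;x')=q(x';x)$. When $n=t$, the density is also invariant under permuting both strings simultaneously. We put

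$$R(x;x')=\frac{q(x;x')}{f(x)f(x')}.$$

Assumption 1 gives three further facts.

* Given $U_{1:s}$, the string $X_{1:s}$ has density $A(\cdot\mid U_{1:s})$.
* Given $U_{1:s}$ and all the $X_i$, the string $X'_{1:s}$ has the same density.
* Given $U_{1:s}$ and all the $X_i$, the string $Y_{1:s}$ has law $B(\cdot\mid X_{1:s},U_{1:s})$.

**Lemma 1.** *Consider Assumptions 1, 2 and 3 of order $s$, and suppose $I(s,N)$ holds. For $t\le s$, almost all $x,x'\in\mathcal X^t$ and almost all $z$ of length at most $N-t$,*

$$q(xz;x')=q(x;x')\,f(z\mid x).\tag{3}$$

*Proof.* Consider the difference between the law of $U_{1:s}$ given $X_{1:N}$ and its law given $X_{1:s}$. By the third fact and $I(s,N)$, the kernel $B$ maps this difference to zero almost surely. Completeness gives

$$U_{1:t}\perp\!\!\!\perp X_{t+1:N}\mid X_{1:t}\tag{4}$$

for $t=s$.

Suppose (4) holds for some $t$, and let $\varphi$ be bounded. Then $\mathbb E[\varphi(U_{1:t-1})\mid X_{1:N}=x]$ depends only on $x_{1:t}$. By exchangeability, it is symmetric in $x_t$ and $x_{t+1}$. The law of $X_{1:N}$ is equivalent to $\mu^{\otimes N}$, so the function depends only on $x_{1:t-1}$ almost everywhere. Thus (4) holds for every $t\le s$.

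By the second fact, we may replace $U_{1:t}$ by $X'_{1:t}$ in (4). This is (3). □

**Lemma 2.** *If $X_{1:2}\perp\!\!\!\perp X'_{1:2}$, then the treatment is unconfounded.*

*Proof.* For measurable $E\subset\mathcal X^s$, the first two facts give

$$\operatorname{Cov}\big(1_E(X_{1:s}),1_E(X'_{1:s})\big)=\operatorname{Var}A(E\mid U_{1:s}).\tag{5}$$

Hence $A(E\mid U_{1:2})$ is almost surely constant for each $E\subset\mathcal X^2$. In particular $X\perp\!\!\!\perp U$.

Next, fix $\pi$, a measurable $F\subset\mathcal X$ and a mean-zero $\psi\in L^2(\pi)$. For any constant $c$,

$$\mathbb E_{\Theta_X}\Big(\int a(F\mid u)\psi(u)\,\pi(du)\Big)^2=\iint\big(A(F\times F\mid u,v)-c\big)\psi(u)\psi(v)\,\pi(du)\pi(dv).\tag{6}$$

For almost every $\pi$, the function $A(F\times F\mid\cdot)$ is $\pi\otimes\pi$-almost everywhere constant, so the right side vanishes. Let $\psi$ range over a countable orthonormal basis of the mean-zero functions. It follows that, almost surely, $a(F\mid\cdot)$ is $\pi$-almost everywhere constant. Letting $F$ range over a countable generating algebra gives $X\perp\!\!\!\perp U\mid\Theta$. □

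### B.2 Proof of Theorem 1

*Proof.* Let $x,x'\in\mathcal X^s$. Here $s=1$; the next subsection also uses $s=2$. By exchangeability, the vectors

$$(X_{1:s},X'_{1:s},X_{s+2},X'_{s+1})\quad\text{and}\quad(X_{1:s},X'_{1:s},X_{s+1},X'_{s+2})$$

have the same density. We compute both at $(x,x',z,w)$, using (3) at length $s+1$ and its transpose:

$$\int q(xv;x'w)\,f(z\mid xv)\,\mu(dv)=\int q(xz;x'v)\,f(w\mid x'v)\,\mu(dv).\tag{7}$$

By (3) at length $s$, the density $(z,w)\mapsto q(xz;x'w)/q(x;x')$ has marginals $f(\cdot\mid x)$ and $f(\cdot\mid x')$. Therefore

$$\beta(\varphi,\psi)=\iint q(xz;x'w)\,\varphi(z)\psi(w)\,\mu(dz)\mu(dw)$$

is a bounded bilinear form on the corresponding $L^2$ spaces. By Fubini's theorem, these statements hold for almost every fixed $(x,x')$.

Integrating (7) against mean-zero $\varphi(z)$ and $\psi(w)$ gives

$$\beta(T_x\varphi,\psi)=\beta(\varphi,T_{x'}\psi).\tag{8}$$

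If $x$ and $x'$ are separated, (8) makes $\beta$ vanish on every pair of eigenfunctions. Both operators are compact and self-adjoint, so $\beta$ vanishes on all pairs of mean-zero functions. The density is thus the product of its marginals, which means

$$R(xz;x'w)=R(x;x').\tag{9}$$

For $s=1$, this holds almost everywhere. Exchanging the two observations gives $R(x;x')=R(z;w)$ almost everywhere. So $R$ is constant at lengths one and two. The constant is $1$, because $q$ is a probability density. Lemma 2 concludes the proof. □

### B.3 Proof of Theorem 2

For a finite treatment, the event $x=x'$ has positive probability, and (9) is unavailable on it. The next lemma deals with this, and allows errors for later use. Call two of the treatment levels $0$ and $1$, and set

$$p_x=\sum_{x'}Q(x,x'),\qquad D=Q(1,1)\,p_0-Q(0,1)\,p_1.$$

**Lemma 3.** *Let $\mathcal X$ be finite, and let $Q$ be any random probability table on $\mathcal X^2$ with the same law as its transpose. Define $f$, $q$ and $\gamma$ from pairs that are i.i.d. given $Q$. Suppose that $f\ge\eta_0>0$ on $\mathcal X^5$, that $\gamma>0$, and that*

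$$|q(xz;x')-q(x;x')f(z\mid x)|\le\xi\qquad(s\le3,\ \ x,x'\in\mathcal X^s,\ \ z\in\mathcal X^2).\tag{10}$$

*Write $\approx$ for equality up to $O(\xi/\gamma)$, with a constant depending only on $\eta_0$. Then there is a real number $\varepsilon$ such that*

$$q(x;x')\approx(1-\varepsilon)f(x)f(x')+\varepsilon f(x)1\{x=x'\}\qquad(s\le3,\ \ x,x'\in\mathcal X^s),\tag{11}$$

$$\mathbb E[D^2]\approx\varepsilon f(1100),\qquad \mathbb E[Q(0,1)D^2]\approx0.\tag{12}$$

*Proof.* We have $|\mathcal X|\le1/\eta_0$ and $\gamma\le1$. Summing over the last letter shows that (10) also holds for $z\in\mathcal X$, with error $O(\xi)$.

*Step 1: an approximate form of (9).* Let $x,x'$ have length $s\le2$, with twin spectra at distance at least $\eta_0\gamma/2$. By (10), equation (7) holds up to $O(\xi)$. Unit eigenfunctions are bounded by $\eta_0^{-1/2}$, so (8) holds for them up to $O(\xi)$. Dividing by the difference of the eigenvalues gives $\beta(\varphi,\psi)\approx0$.

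Now consider the matrix

$$W(z,w)=q(xz;x'w)-q(x;x')f(z\mid x)f(w\mid x').$$

Its row and column sums are $O(\xi)$, by (10) and its transpose. Hence $\sum_{z,w}W(z,w)\varphi(z)\psi(w)\approx0$ whenever each of $\varphi,\psi$ is a unit eigenfunction or the constant $1$. An indicator function expands in such an orthonormal basis with coefficients of modulus at most one. So $W\approx0$ entrywise, that is,

$$R(xz;x'w)\approx R(x;x').\tag{13}$$

*Step 2: lengths one and two.* Define $\varepsilon$ by $R(0;1)=1-\varepsilon$. For distinct levels $x,x'$, two uses of (13) give

$$R(x;x')\approx R(x0;x'1)=R(0x;1x')\approx1-\varepsilon.$$

Distinct strings of length two differ in some position, which we may move to the front. By (13), they too have $R\approx1-\varepsilon$. This proves (11) for $x\neq x'$. The case $x=x'$ follows because both sides of (11) sum over $x'$ to $f(x)$.

*Step 3: length three, with $|\mathcal X|\ge3$.* Let $x\ne x'$, and put $v_i=e_{x_i}-e_{x'_i}$, where the $e_x$ are the standard basis vectors of $\mathbb R^{\mathcal X}$. If $v_i+v_j=0$ for all $i\neq j$, then every $v_i$ is zero, contradicting $x\ne x'$. So on some two positions the strings are not rearrangements of each other. Move these positions to the front. Then (13) and Step 2 give $R(x;x')\approx1-\varepsilon$. The diagonal follows as before.

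*Step 4: length three, with $X$ binary.* Let $c_j$ and $d_j$ denote $f(1\mid x)$ for a string $x$ with $j$ ones, of length three and two respectively. The eigenvalue at a string of length two with $j$ ones is $\lambda_j=c_{j+1}-c_j$. By total probability, $d_j=c_j+d_j\lambda_j$. Substituting into $\kappa=d_2-2d_1+d_0$ gives

$$(1-\lambda_1)\kappa=d_2(\lambda_2-\lambda_1)+(1-d_0)(\lambda_1-\lambda_0).$$

Since $1-\lambda_1\ge c_1\ge\eta_0$, one of the two differences has modulus at least $\eta_0\gamma/2$.

Let $\Delta(x;x')$ be the left side of (11) minus its right side. Steps 1 and 2 now give $\Delta\approx0$ for at least one pair of strings of length three. For $x,x'$ of length two, (10) and Step 2 give

$$\Delta(xz;x'0)+\Delta(xz;x'1)=\Delta(x;x')f(z\mid x)+O(\xi)\approx0.$$

By symmetry, flipping any one of the six letters changes $\Delta$ to approximately $-\Delta$. Every pair is reached in at most six flips, which proves (11).

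*Step 5: the moments of $D$.* Expanding the square gives

$$\mathbb E[D^2]=q(1100;11)-2q(1010;11)+q(0011;11),$$

$$\mathbb E[Q(0,1)D^2]=q(01100;111)-2q(01010;111)+q(00011;111).$$

By (10) and (11), each term satisfies

$$q(xz;x')\approx(1-\varepsilon)f(xz)f(x')+\varepsilon f(xz)1\{x=x'\}.$$

In each line, the three strings $xz$ are rearrangements of each other, so the terms with $1-\varepsilon$ cancel. The indicator equals one only for $q(1100;11)$. This proves (12). □

*Proof of Theorem 2.* By Lemma 1, we can apply Lemma 3 with $\xi=0$. Positivity gives $Q(0,1)>0$, so the second equation in (12) forces $D=0$ almost surely. The first then gives $\varepsilon=0$. By (11), $X_{1:2}\perp\!\!\!\perp X'_{1:2}$, and Lemma 2 applies. □

### B.4 Proof of Proposition 1

*Proof of (i).* Rescale so that the variance is one, and take $\mu$ to be Lebesgue measure. Let the mean $\theta\in[-\ell,\ell]$ have law $\nu$, and let $g_\theta$ be the $N(\theta,1)$ density. Given $X_1=x$, the mean has density $w_x(\theta)\propto e^{x\theta-\theta^2/2}$ with respect to $\nu$, and $f(z\mid x)=\int g_\theta(z)w_x(\theta)\,\nu(d\theta)$.

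Define $(S_x\varphi)(\theta)=\int\varphi g_\theta$, with values in $L^2(w_x\nu)$. Then $T_x=S_x^*S_x$. Its nonzero eigenvalues are those of $H_x=S_xS_x^*$. Since $w_x$ is bounded above and away from zero, we may regard $H_x$ as the integral operator on $L^2(\nu)$ with kernel

$$\Big(\int\frac{g_\theta(z)g_{\theta'}(z)}{f(z\mid x)}\,dz-1\Big)w_x(\theta').$$

By Jensen's inequality, the integral in this kernel is at most $\int e^{(\theta-\theta'')(\theta'-\theta'')}w_x(\theta'')\,\nu(d\theta'')$. Hence the kernel is bounded, both operators are compact, and

$$\|T_x\|\le\|S_x\|_{\rm HS}^2\le\iint\big(e^{(\theta-\theta')^2}-1\big)w_x(\theta)w_x(\theta')\,\nu(d\theta)\nu(d\theta').$$

As $x\to\infty$, the measure $w_x\nu$ concentrates at the maximum of the support, so this bound tends to zero.

Now let $x$ be complex with $\ell|\operatorname{Im}x|<\pi/3$. The integral of $e^{x\theta}$ against a nonzero finite positive measure on $[-\ell,\ell]$ has modulus between one half and one times its value at $\operatorname{Re}x$. So the kernel is holomorphic in $x$ on this strip and locally uniformly bounded.

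We use the analytic Fredholm theorem [Reed and Simon, 1980, Theorem VI.14]. It states that, for a holomorphic family of compact operators $H_x$ on a connected domain and $\lambda\ne0$, the operator $\lambda-H_x$ is either nowhere invertible or invertible outside a discrete set. Here it is invertible for large real $x$. So each $\lambda>0$ is an eigenvalue of $T_x$ for only countably many $x$.

Zero is never an eigenvalue. Indeed, $S_x\varphi=0$ makes the entire function $\theta\mapsto\int\varphi g_\theta$ vanish on the infinite compact support of $\nu$. It then vanishes everywhere, so $\varphi=0$.

Each $x'$ therefore fails to be separated from only countably many $x$. The set of non-separated pairs is Borel, since sharing an eigenvalue in $[1/n,1]$ is a closed condition on $(x,x')$. By Fubini's theorem it is null. □

*Proof of (ii).* Separation of two strings is the non-vanishing of the resultant of two characteristic polynomials. This resultant is a rational function of the law of $X_{1:4}$. It therefore suffices to find one law with $\gamma>0$.

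Choose an orthonormal basis $(\varphi_j)$ of the mean-zero functions under the uniform law, and put $s_j(x)=\sum_i\varphi_j(x_i)$. For a generic basis, $s_j(x)\ne s_j(x')$ for every $j$ and all the pairs of strings in the definition of $\gamma$. Let the treatment distribution in an environment be

$$|\mathcal X|^{-1}\Big(1+t\sum_j\zeta_j\varphi_j\Big),$$

where the $\zeta_j$ are independent, bounded and centred, with distinct variances and nonzero third moments.

Given $X_{1:s}=x$, the covariance matrix of $(\zeta_j)$ is $\operatorname{diag}(\mathbb E\zeta_j^2+t\,s_j(x)\mathbb E\zeta_j^3)+O(t^2)$. Also, $f(\cdot\mid x)$ is uniform up to $O(t^2)$. The eigenvalues of $T_x$ are thus

$$t^2\,\mathbb E\zeta_j^2+t^3s_j(x)\,\mathbb E\zeta_j^3+O(t^4).$$

For small $t>0$, this gives $\gamma>0$. □

### B.5 Proof of Proposition 2

*Proof.* Let $n=d-3$, and let $o$ be the string of $n$ ones. Consider

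$$\kappa_o=f(1\mid o11)-2f(1\mid o10)+f(1\mid o00).$$

The denominators involve only moments of $p$ of order below $d$. The numerators contain $\mathbb E p^d$ with coefficients $1,-1,1$. So, with the lower moments fixed, $\kappa_o$ is a strictly increasing affine function of $\mathbb Ep^d$. It vanishes for a Beta law, because $f(1\mid x)$ is then affine in the number of ones in $x$. Hence $\kappa_o\neq0$.

Condition on $X_{1:n}=X'_{1:n}=o$. This reweights the law of $Q$ by $Q(1,1)^n>0$ and preserves its symmetry. By Lemma 1, the next five treatments have law $f(\cdot\mid o)$, and (10) holds for the remaining observations with $\xi=0$. The gap is $|\kappa_o|$. Lemma 3 gives $D=0$ almost surely under the reweighted law, and hence under the original one.

So $Q$ is the product of its marginals, and $q(xz;x')=q(zx;x')$ for strings $x,z,x'$ of length two. By (3), $q(x;x')/f(x)$ does not depend on $x$. Lemma 2 now applies.

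For the converse, draw the table $P(U=u,X=x\mid\Theta)$ from a Dirichlet law on $\{0,1\}^2$ whose $X$-marginal is the given Beta law, and set $Y=U$. Under a Dirichlet law, each marginal is independent of the corresponding conditional distributions [Dawid and Lauritzen, 1993]. One direction gives Assumption 1, and the other gives every $I(s,N)$. Almost surely, the table is positive and is not a product. □

### B.6 Proof of Theorem 3

*Proof.* Let

$$\sigma=\max_{s\le3,\ x'\in\mathcal X^s}\|A(x'\mid U_{1:s})-f(x')\|_{L^2}.$$

Fix $x,x'\in\mathcal X^s$ and $z\in\mathcal X^2$, and put

$$G=1\{X_{1:s}=x\}\big(1\{X_{s+1:s+2}=z\}-f(z\mid x)\big).$$

Then $\mathbb EG=0$. Let $h$ be the bridge function for $x'$. The second and third facts of Appendix B.1 give

$$q(xz;x')-q(x;x')f(z\mid x)=\mathbb E\big[(A(x'\mid U_{1:s})-f(x'))\,G\big]=\mathbb E[hG].$$

Since $\|\mathbb E[G\mid X_{1:s},Y_{1:s}]\|_{L^2}\le\delta$, the Cauchy–Schwarz inequality gives (10) with $\xi=M\sigma\delta$.

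Apply Lemma 3 with $\eta_0=\eta^5$. As $Q(0,1)\ge\eta^2$, the second relation in (12) gives $\mathbb E[D^2]\approx0$. The first then gives $\varepsilon\approx0$. By (5) and (11),

$$\sigma^2=\max_{x'}\big(q(x';x')-f(x')^2\big)\le C_0\,M\sigma\delta/\gamma,$$

where $C_0$ depends only on $\eta$. Hence $\sigma\le C_0M\delta/\gamma$.

Now fix a level $x$. Let $m(u)=\int g(y)\,b(dy\mid x,u)$ and $\bar m(u)=\mathbb E\,m(u)$. By Assumption 1, the difference in (1) equals

$$\mathbb E\big[(A(x\mid U)-f(x))\,\bar m(U)\big]/f(x).$$

Its modulus is at most $\sigma/\eta$, which proves (1).

The difference in (2) equals $\int a(x\mid u)\psi(u)\,\pi(du)/p_x$, where $\psi=m-\int m\,d\pi$ and $p_x\ge\eta$. Condition on $(\Theta_U,\Theta_Y)$ and apply (6) with $F=\{x\}$ and $c=f(xx)$. Since $|\psi|\le1$, the left side of (2) is at most

$$\eta^{-2}\,\mathbb E\big|A(xx\mid U_{1:2})-f(xx)\big|\le\sigma/\eta^2.\qquad\square$$

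### B.7 Proof of Theorem 4

*Proof of (i).* For the true law $P$, we have

$$\mathbb E\|\sqrt{\hat P}-\sqrt P\|_2^2\le\sum_{\omega:P(\omega)>0}\frac{\operatorname{Var}\hat P(\omega)}{P(\omega)}\le\frac LK.$$

By Markov's inequality, $P$ is among the laws collected in Appendix A with probability at least $1-\alpha$. On this event, the interval contains $\tau$ by (1), and every collected law satisfies $\|\sqrt{P'}-\sqrt P\|_2\le2r$.

We claim that $\tau_{\rm obs}$, $\kappa$ and $\delta$ are Lipschitz in $\sqrt P$, with a constant $C_1$ depending only on $\eta$. For $\tau_{\rm obs}$, $\kappa$ and $f(z\mid x)$, this holds because all denominators are at least $\eta^5$.

For $\delta$, fix $s$ and $z$. Given a value $(x,y)$ of $(X_{1:s},Y_{1:s})$, let $v$ be the vector with entries $v_{z'}=P(x,y,X_{s+1:s+2}=z')^{1/2}$. The norm in the definition of $\delta$ is the Euclidean norm, over $(x,y)$, of

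$$v_z^2/|v|-|v|f(z\mid x).$$

The map $v\mapsto v_z^2/|v|$, extended by zero at the origin, is $3$-Lipschitz. Marginalization does not increase $\|\sqrt{P'}-\sqrt P\|_2$. This proves the claim.

If $|\kappa|\ge4C_1r$, every collected law has $|\kappa(P')|\ge|\kappa|/2$. The length is then at most $4C_1r+8CM(\delta+2C_1r)/|\kappa|$. Otherwise it is at most $2\le8C_1r/|\kappa|$. Since $|\kappa|\le1\le M$, both bounds have the required form. □

*Proof of (ii).* We build two nearly indistinguishable models with different effects.

Write $[\nu,\Lambda]$ for the five-observation law of a binary model $X\to Y$ in which the treatment rate has law $\nu$ and, independently, the pair $(P(Y=1\mid X=0,\Theta),P(Y=1\mid X=1,\Theta))$ has law $\Lambda$. This expression is bilinear and depends only on moments of order at most five. Write $\nu^{=}$ for the law of $(p,p)$ when $p\sim\nu$.

Three-point Gaussian quadrature replaces a Beta law by a law on three points of $(0,1)$ with the same first five moments. Let $\nu_0$ be the quadrature of $\mathrm{Beta}(3,3)$. Let $\Lambda$ be the product of the quadratures of $\mathrm{Beta}(1,2)$ and $\mathrm{Beta}(2,1)$. Then $[\nu_0,\Lambda]$ is the law of five draws from a $\mathrm{Dirichlet}(2,1,1,2)$ table, so it is symmetric in $X$ and $Y$.

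Let $\nu_1$ put mass $4/11$ at $3/4$ and $7/11$ at $5/14$. Like $\nu_0$, it has mean $1/2$ and variance $1/28$, but its third moment is larger. Put $\nu_t=(1-t)\nu_0+t\nu_1$. By the first paragraph of Appendix B.5 with $n=0$, the law $\nu_t$ has $\kappa=t\kappa_1$ for a constant $\kappa_1>0$.

For $0<\rho\le1/2$ and $0<t\le1$, define the following models.

* **Confounded model.** The binary variable $U$ has a rate with law $\nu_0$. The pair $(a(1\mid0),a(1\mid1))$ has law $\rho\Lambda+(1-\rho)\nu_t^=$, and $Y=U$. Then $\tau=0$. By the symmetry above, the observed law is
$$P_1=\rho\,[\nu_0,\Lambda]+(1-\rho)\,[\nu_t,\nu_0^=].$$
* **Unconfounded model.** The variable $U$ is constant, and the observed law is
$$P_0=[\rho\nu_0+(1-\rho)\nu_t,\ \rho\Lambda+(1-\rho)\nu_0^=].$$
Then $\tau=\rho/3$.

Both models lie in $\mathcal M(\eta,1)$ for an absolute constant $\eta$, and both have $\kappa=(1-\rho)t\kappa_1$. By bilinearity,

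$$P_1-P_0=\rho(1-\rho)\,t\,[\nu_0-\nu_1,\ \Lambda-\nu_0^=].\tag{14}$$

All cell probabilities are bounded below by an absolute constant. So the Kullback–Leibler divergence between the laws of $K$ environments is $O(K\rho^2t^2)$.

Take $\kappa_*=\kappa_1/2$, and set

$$\rho=\min\Big\{\frac12,\frac{c_0}{\kappa_0\sqrt K}\Big\},\qquad t=\frac{\kappa_0}{(1-\rho)\kappa_1}.$$

For a small absolute $c_0$, Pinsker's inequality bounds the total variation distance by $1/4$. Under $P_0$, an interval with coverage $0.9$ contains $\rho/3$ with probability at least $0.9$, and contains $0$ with probability at least $0.65$. Its length is therefore at least $\rho/3$ with probability at least $0.55$. □

The same construction proves two claims from the main text. First, $\delta(P_0)=0$, so (14) gives $\delta(P_1)/|\kappa|=O(\rho)$ for all $\rho$ and $t$. In the confounded model, with $x=1$ and $g(y)=y$, the left sides of (1) and (2) are fixed positive multiples of $\rho$. Both bounds in Theorem 3 therefore have the right order.

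Second, $\nu_0$ and $\nu_1$ share their first two moments. By (14), the two models have the same law for two observations, although $\kappa\ne0$. No procedure using two observations per environment can distinguish them.
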